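# Global Tracking of AC Optimal Power Flow under Binding Upper Voltage Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tracking guarantees for feedback-based primal-dual methods on nonconvex problems usually require a good initial point and slow variation, and they do not certify that the tracked point is globally optimal. This paper proves a global guarantee for the curtailment of distributed generation under the exact AC power flow equations. The network is single-phase, and is either radial or meshed with a common reactance-to-resistance ratio on each cycle. Loads consume power, generation is curtailable, the cost is strongly convex, and a common upper voltage limit is the only network constraint. Under an explicit loading condition, a maximum principle bounds the nodal prices at every Karush-Kuhn-Tucker (KKT) point, independently of the number of buses. The bound yields a number $\Gamma$ that is computable from the data. If $\Gamma<1$, the KKT point is unique and globally optimal, even when the conic relaxation is inexact. Given also a voltage margin and sufficiently small regularization and primal step, the regularized primal-dual method tracks this optimum from every initial point and recovers exponentially from jumps in the data. The constant $1$ cannot be increased: any larger threshold admits spurious local minima and an NP-hard class of instances.

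## I. INTRODUCTION

We study the time-varying optimal power flow (OPF) problem

$$\begin{aligned}\min_{u\in\mathcal U_t}\quad & c_t(u)\\ \text{s.t.}\quad & v_{t,i}(u)\le \bar v,\qquad i=1,\dots,n,\end{aligned}\tag{1}$$

where $t=0,1,2,\dots$ indexes time. The vector $u$ collects the complex power setpoints of controllable resources, and $v_{t,i}(u)$ is the squared voltage magnitude at bus $i$. The map $v_t$ is defined implicitly by the AC power flow equations and depends on loads that the controller does not observe. Problem (1) is nonconvex. Its constraints bind when photovoltaic (PV) generation drives power back toward the substation.

Tang, Dall'Anese, Bernstein and Low [1] proposed a regularized primal-dual gradient method for such problems, with measurements replacing evaluations of $v_t$. Their theorem shows that the iterates stay near a chosen KKT trajectory if three conditions hold: the Lagrangian is strongly convex near the trajectory, the initial point is close to it, and it moves slowly. The trajectory need not be globally optimal. Their simulation suggests that more is true, since the method recovers from abrupt changes in load and generation.

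This paper gives conditions on the problem data under which the same method tracks the *global* optimum from *any* initial point. The standing assumptions, stated in Section II, are a common $x/r$ ratio on each cycle, consuming loads, curtailable generation, strongly convex costs and moderate loading. There are three results.

1. At every KKT point, the nodal prices are bounded by an explicit multiple of the marginal cost of curtailment. If a resulting number $\Gamma$ is less than one, then (1) has exactly one KKT point and an exact convex reformulation (Theorem 1).
2. If, in addition, the voltage limit has a margin of second order in the loading, and the regularization and primal step are small enough, the method of [1] satisfies a global tracking bound. No smallness of the temporal variation is required (Theorem 2).
3. If $\Gamma<1$ is replaced by $\Gamma\le\Gamma_0$ for any $\Gamma_0>1$, the problem becomes NP-hard, even on arbitrarily lightly loaded trees (Theorem 3).

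Among earlier tracking results, [2] extends the local analysis of [1], and [3] studies regularized primal-dual dynamics near a curve of minimizers under regularity and second-order conditions. The guarantee in [4] concerns a linearized problem. The feedback methods in [5], [6] converge to local solutions or first-order points of a static nonconvex problem, and [5] also estimates their suboptimality.

Global optimality in OPF has mainly been obtained from exact convex relaxations [7]–[9]. For radial AC networks, the standard conditions require nonbinding upper voltage limits, a tightened feasible set, the absence of certain injection bounds, or restrictions on voltage angles and magnitudes. The absence of spurious local optima is proved in [10] under conditions that also make the relaxation exact. Our class includes a single-line instance whose relaxation is inexact (Section IV). Hardness on trees was shown in [11]; Theorem 3 places it immediately beyond our sufficient condition. We know of no earlier a priori guarantee of global tracking for (1) with binding limits.

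Several ideas in the proofs have precedents. Uniform upper voltage limits are exploited for direct current networks in [12], and an argument on a subtree of negative prices appears in [13]. In elliptic optimal control, boundedness of the adjoint state under state constraints is proved in [14], and a small adjoint state certifies global optimality in [15]. The fixed-point treatment of power flow follows [16], [17]. The last part of the tracking proof uses the Polyak-Łojasiewicz and two-time-scale techniques of [18], [19]. The main new ingredient is the a priori price bound for the AC equations and its extension to nearly stationary points.

## II. PROBLEM FORMULATION AND ALGORITHM

### A. Notation

We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, summed over entries for vectors. Gradients of real functions of complex variables refer to this inner product. Absolute values, products, quotients, inequalities and positive parts $[\cdot]_+$ of vectors are entrywise. The Euclidean norm is $\|\cdot\|$. For a closed convex set $C$, the normal cone is $N_C$ and the projection is $\mathcal P_C$.

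### B. Time-Varying Optimal Power Flow

The network is a connected simple graph on buses $0,1,\dots,n$, with $V_0=1$ and no shunts. Line $e$ has impedance $z_e=r_e+\mathrm ix_e$ with $r_e,x_e>0$. The limit satisfies $\bar v\ge1$.

**Assumption 1 (network).** Any two lines on a common cycle have the same ratio $x_e/r_e$.

This holds for every radial network, and for every topology built from one conductor type. Define

$$\sigma_p=\min_e\frac{r_e}{|z_e|},\qquad \sigma_q=\min_e\frac{x_e}{|z_e|},\qquad \sigma=\min\{\sigma_p,\sigma_q\}.$$

Let $Y$ and $B$ be the graph Laplacians with weights $1/z_e$ and $1/|z_e|$, respectively, with row and column $0$ removed. Both are invertible, since $\operatorname{Re}Y$ and $B$ are positive definite. Set $Z=Y^{-1}$ and $R=B^{-1}$. The power flow equations for net injections $s\in\mathbb C^n$ are

$$s=V\,\overline{Y(V-\mathbf 1)}.\tag{2}$$

Controllable resources are located at a nonempty set of buses $\mathcal G$. We write $u_k=p_k+\mathrm iq_k$ for $k\in\mathcal G$, and $u_k=0$ elsewhere. The net injection is $s=u-w_t$, where $w_t$ is the load.

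**Assumption 2 (loads and resources).** For every $t$:

- (i) The real and imaginary parts of $w_t$ are nonnegative. Moreover, $|w_{t,k}|\ge w_{\min}>0$ at each bus $k\ne0$ whose removal leaves the graph connected.
- (ii) $\mathcal U_t=\prod_{k\in\mathcal G}\mathcal U_{t,k}$, where each factor is compact, convex and contains $0$. Replacing a positive real or imaginary part of a point of $\mathcal U_{t,k}$ by zero gives a point of $\mathcal U_{t,k}$. All the sets $\mathcal U_t$ lie in a fixed compact convex set $\mathcal U$.

In a radial network, the lower bound in (i) concerns only the leaves.

**Assumption 3 (cost).** The functions $c_t$ are $C^2$ near $\mathcal U$. Their values and first two derivatives are bounded on $\mathcal U$ uniformly in $t$. There are $\alpha_k>0$ and $G_p,G_q\ge0$ such that

$$\nabla^2c_t(u)[\delta,\delta]\ge\|\delta\|_\alpha^2:=\sum_{k\in\mathcal G}\alpha_k|\delta_k|^2\qquad(u\in\mathcal U),$$

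and, for $u\in\mathcal U_t$,

$$-\frac{\partial c_t}{\partial p_k}\le G_p\ \text{ if }p_k>0,\qquad -\frac{\partial c_t}{\partial q_k}\le G_q\ \text{ if }q_k>0.$$

Thus $G_p$ and $G_q$ bound the marginal costs of curtailment.

Fix $d\in\mathbb R^n_+$ with $|u|\le d$ and $|u-w_t|\le d$ for all $u\in\mathcal U$ and all $t$. The *loading* is $\xi=\|Rd\|_\infty$.

**Assumption 4 (loading).** We have $\xi<1/4$, and the number $\theta\in(0,1)$ defined by $\xi=\theta/(1+\theta)^2$ satisfies

$$\eta:=\frac{3\theta}{1-\theta}<\sigma.$$

For $|s|\le d$, equation (2) has exactly one solution whose voltage magnitudes all exceed $\theta/(1+\theta)$; see Lemma 2. We write $v(s)=|V|^2$ for this solution and set $v_t(u)=v(u-w_t)$. The Jacobian of $v_t$ is $J_t$.

Let $f_t=v_t-\bar v\mathbf 1$ and $L_t(u,\lambda)=c_t(u)+\lambda^Tf_t(u)$. A feasible $u$ is a *KKT point* if some $\lambda\ge0$ satisfies

$$0\in\nabla_uL_t(u,\lambda)+N_{\mathcal U_t}(u),\qquad\lambda^Tf_t(u)=0.\tag{3}$$

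### C. Feedback-Based Algorithm

Let $\tilde v_t$ be a measurement with $\|\tilde v_t-v_t(u_{t-1})\|\le e_y$. With squared voltage magnitudes as outputs, the method of [1, eq. (11)] is

$$u_t=\mathcal P_{\mathcal U_t}\Big(u_{t-1}-\tau\nu^{-1}\big(\nabla c_t(u_{t-1})+J_t(u_{t-1})^T\lambda_{t-1}\big)\Big),\tag{4a}$$

$$\lambda_t=\big[(1-\tau)\lambda_{t-1}+\tau\epsilon^{-1}(\tilde v_t-\bar v\mathbf 1)\big]_+,\tag{4b}$$

where $\tau\in(0,1]$ and $\nu,\epsilon>0$. As in [1], the Jacobian is assumed to be available. We analyze (4) without modification.

## III. GLOBAL TRACKING ANALYSIS

Let $\beta$ be the largest eigenvalue of $(R_{jk}/\sqrt{\alpha_j\alpha_k})_{j,k\in\mathcal G}$, and define

$$\Pi=\max\Big\{\frac{G_p}{\sigma_p-\eta},\frac{G_q}{\sigma_q-\eta}\Big\},\qquad \chi=\frac{(1+2\theta)(1+\theta)^2}{(1-\theta)^3},\qquad \Gamma=2\chi\beta\Pi.\tag{5}$$

We also define the polytope

$$\Lambda=\{\lambda\ge0:\ \|2R\lambda\|_\infty\le\Pi\}.$$

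These quantities can be computed without solving a power flow or an OPF problem.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and fix $t$.*

*(a) Problem (1) has a global minimizer, and every local minimizer is a KKT point. Every multiplier of every KKT point belongs to $\Lambda$.*

*(b) If $\Gamma<1$, there is exactly one KKT point $u_t^*$, and it is the unique global minimizer. For any of its multipliers $\lambda_t^*$,*

$$L_t(u,\lambda_t^*)\ge c_t(u_t^*)+\frac{1-\Gamma}{2}\|u-u_t^*\|_\alpha^2\qquad(u\in\mathcal U_t).\tag{6}$$

*Moreover, $\Psi_t(u)=\max_{\lambda\in\Lambda}L_t(u,\lambda)$ is strongly convex on $\mathcal U_t$, with minimizer $u_t^*$ and minimum $c_t(u_t^*)$.*

We measure temporal variation directly in the data:

$$\Delta_t=\|w_t-w_{t-1}\|+\max_{\mathcal U}|c_t-c_{t-1}|+d_H(\mathcal U_t,\mathcal U_{t-1}),$$

where $d_H$ is the Hausdorff distance.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, that $\Gamma<1$, and that*

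$$\bar v-1>2\eta\xi.\tag{7}$$

*There is a constant $C>1$ with the following property. Let $\tau\in(0,1]$, $0<\epsilon\le1/C$ and $\nu\ge C/\epsilon$, and put $\rho=1-\tau/(C\nu)$. For every $u_0\in\mathcal U_0$, every $\lambda_0\ge0$ and all $t$, the iterates (4) satisfy*

$$\begin{aligned}&\|u_t-u_t^*\|^2+\frac1\epsilon\|[f_t(u_t)]_+\|^2\\&\quad\le C\Big[\rho^t\Big(\frac1\epsilon+\epsilon\|\lambda_0\|^2\Big)+\frac\nu\tau\sum_{k=1}^t\rho^{t-k}\Delta_k+\epsilon+\frac\nu\epsilon e_y^2\Big].\end{aligned}\tag{8}$$

*The constant $C$ depends only on the network, $\bar v$, and the bounds in the assumptions.*

**Theorem 3.** *Fix $\Gamma_0>1$ and $\xi_0>0$. Consider the time-invariant radial instances with separable quadratic costs and rational data that satisfy Assumptions 1–4, $\xi\le\xi_0$ and $\Gamma\le\Gamma_0$. Approximating their optimal value within a certain positive additive constant, depending only on $\Gamma_0$, is weakly NP-hard. Some of these instances have local minimizers that are not global.*

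Appendix I establishes the network estimates. Appendices II–IV prove the three theorems.

The condition $\Gamma<1$ has a physical meaning. Voltage can be reduced by curtailing generation, but also by dissipating power in the lines. Dissipation is locally quadratic in the currents, so rewarding it adds a concave term to the Lagrangian. The number $\Pi$ bounds the reward, and $2\chi\beta$ bounds the curvature of this term, per unit of reward, relative to that of the cost.

The price bound holds at every bus, including buses without controllable resources. It involves neither the number of buses nor a Slater margin, and it needs no linear independence of active constraints. Theorem 3 shows that the constant $1$ in $\Gamma<1$ is optimal. It does not say that every instance with $\Gamma>1$ is difficult.

The right side of (8) has four terms.

1. The first shows that any initial condition is forgotten exponentially fast. The multipliers $\lambda_t$ may leave $\Lambda$ during the transient, so the Lagrangian need not be convex along the iterates.
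2. The second accounts for temporal variation. The effect of a jump decays geometrically whatever its size, as long as the data continue to satisfy the assumptions.
3. The third is the bias due to regularization.
4. The fourth accounts for measurement error.

For example, take $\tau=1$ and $\nu=C/\epsilon$, and suppose $\Delta_t\le\Delta$. The asymptotic squared error is then $O(\epsilon+(\Delta+e_y^2)/\epsilon^2)$. It tends to zero with $\Delta$ and $e_y$ if $\epsilon=(\Delta+e_y^2)^{1/3}$. We do not claim that these exponents are optimal, and $C$ may grow with the size of the network.

*Remark 1.* If lower voltage limits or line limits are added to (1), then $u_t^*$ remains globally optimal whenever it satisfies them. Under the hypotheses of Theorem 1(b), any KKT point at which the added constraints are inactive equals $u_t^*$. The case where they bind is not covered.

## IV. ILLUSTRATIVE EXAMPLE

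Consider PV inverters with ratings $S_k$ and available real powers $P_{t,k}\le S_k$. Take the operating regions used in [1] and a cost normalized by the ratings:

$$\mathcal U_{t,k}=\{u_k:\ 0\le p_k\le P_{t,k},\ |u_k|\le S_k\},\qquad c_t(u)=\sum_{k\in\mathcal G}\frac{(p_k-P_{t,k})^2+q_k^2}{2S_k}.$$

Then $\alpha_k=1/S_k$, $G_p=1$ and $G_q=0$. Set $d_k=S_k+\sup_t|w_{t,k}|$, with $S_k=0$ outside $\mathcal G$. The number $\beta$ is the spectral radius of $R\operatorname{diag}(S)$, so $\beta\le\xi$.

Suppose that Assumptions 1 and 2(i) hold and that

$$0.36\le x_e/r_e\le1,\qquad\xi\le0.08,\qquad\bar v=1.05^2.$$

Then $\theta<1/10$, $\eta<1/3$ and $\chi<2$. Also $\sigma_q>0.338$ and $\sigma_p>0.707$, so Assumption 4 holds and $\Pi<2.68$. Consequently,

$$\Gamma<0.86,\qquad2\eta\xi<0.054<\bar v-1.$$

Theorems 1 and 2 therefore apply to every such network, regardless of its size or the placement of the inverters.

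The voltage limit can bind in this class. Take one line with $x/r=1/2$, $|z|S_1=0.079$, $P_{t,1}=S_1$ and a sufficiently small nonzero load. Without control, the voltage magnitude exceeds $1.06$, so the optimal cost is positive.

The conic relaxation [7] of this line only requires $v^2-(1+2\langle z,s\rangle)v+|z|^2|s|^2\le0$. At the uncontrolled injection, $\bar v$ lies between the two roots. The relaxed optimal cost is thus zero, and the relaxation is inexact.

The cost $\sum_k(c_p(p_k-P_{t,k})^2+c_qq_k^2)$ of [1] also satisfies Assumption 3, with $\alpha_k=2\min\{c_p,c_q\}$, $G_p=2c_p\sup_{t,k}P_{t,k}$ and $G_q=0$. We have not evaluated our conditions on the particular feeder simulated there.

## V. CONCLUSION

For overvoltage control under Assumptions 1–4, a maximum principle bounds the nodal prices in terms of the problem data. When $\Gamma<1$, this excludes spurious KKT points. With the margin (7) and suitable parameters, it also turns the local tracking guarantee for the feedback-based primal-dual method into a global one. No larger threshold on $\Gamma$ excludes spurious local minima.

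The following extensions remain open:

1. lower voltage limits or line limits that bind together with upper limits;
2. cycles with unequal $x/r$ ratios, and unbalanced multiphase networks;
3. tracking constants independent of network size, and inexact Jacobians.

## APPENDIX I: NETWORK ESTIMATES

For a line $e=\{j,l\}$, define its current and midpoint power by

$$I_{jl}=\frac{V_j-V_l}{z_e},\qquad S_{jl}=\frac{V_j+V_l}{2}\,\overline{I_{jl}}=-S_{lj}.$$

Every solution of (2), with $v=|V|^2$, satisfies

$$v_j-v_l=2\langle z_e,S_{jl}\rangle,\qquad s_j=\sum_{e=\{j,l\}}\Big(S_{jl}+\frac{z_e}{2}|I_{jl}|^2\Big).\tag{9}$$

**Lemma 1.** *Under Assumption 1:*

*(a) If $B\varphi\ge0$ and $\varphi_0:=0$, every bus has a path to $0$ along which $\varphi$ does not increase.*

*(b) Entrywise, $|Z|\le R$, $\operatorname{Re}Z\ge\sigma_pR$ and $\operatorname{Im}Z\ge\sigma_qR$.*

*(c) Every solution of (2) satisfies $v_i-1\le2\sum_k\langle Z_{ik},s_k\rangle$.*

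*Proof.* (a) Let $W$ be the set of buses reachable from a given bus by nonincreasing paths. The value of $\varphi$ increases strictly along each line leaving $W$. If $0\notin W$, there is such a line, and $\sum_{j\in W}(B\varphi)_j<0$. This is a contradiction.

(b) Let $\varphi$ be column $i$ of $R$, and put $\gamma_{jl}=(\varphi_j-\varphi_l)/|z_e|$. On each cycle the direction $z_e/|z_e|$ is constant, so the numbers $z_e\gamma_{jl}$ sum to zero around it. Hence there is $\psi$ with $\psi_0=0$ and $\psi_j-\psi_l=z_e\gamma_{jl}$. Since $Y\psi=B\varphi$, the vector $\psi$ is column $i$ of $Z$.

Sum these differences along a path from $k$ given by (a). This expresses $Z_{ki}$ as a nonnegative combination of directions $z_e/|z_e|$, with coefficients summing to $R_{ki}$. The three inequalities follow.

(c) By (b), $\langle\psi_k,z_e\rangle\ge0$ for all $k$ and $e$. Thus (9) gives

$$2\sum_k\langle\psi_k,s_k\rangle\ge2\sum_{\{j,l\}}\langle\psi_j-\psi_l,S_{jl}\rangle=\sum_{\{j,l\}}\gamma_{jl}(v_j-v_l)=v_i-1.\qquad\blacksquare$$

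**Lemma 2.** *Suppose that Assumptions 1 and 4 hold. For $|s|\le d$, equation (2) has a unique solution with $\min_k|V_k|>\theta/(1+\theta)$, and it depends smoothly on $s$. There is a symmetric nonnegative matrix $M$ such that*

$$|\nabla_{s_k}v_i-2Z_{ik}|\le2M_{ik},\qquad\|My\|_\infty\le\eta\|Ry\|_\infty\quad(y\in\mathbb R^n).\tag{10}$$

*For $\lambda\ge0$, put $m=2R\lambda$ and $\mu=\nabla_s(\lambda^Tv)$. Then*

$$\|\mu-2Z\lambda\|_\infty\le\eta\|m\|_\infty,\tag{11}$$

*and, for $\delta$ supported on $\mathcal G$,*

$$\nabla^2_s(\lambda^Tv)[\delta,\delta]\ge-2\chi\beta\|m\|_\infty\|\delta\|_\alpha^2.\tag{12}$$

*Proof.* For nonzero voltages, (2) is equivalent to $V=\mathbf 1+Z\,\overline{s/V}$. On the ball $\|V-\mathbf 1\|_\infty\le\theta/(1+\theta)$,

$$|1/V_k|\le1+\theta,\qquad|1/V_k-1|\le\theta.$$

The fixed-point map preserves this ball and has Lipschitz constant at most $\xi(1+\theta)^2=\theta$. It therefore has a fixed point $V$ there. Any solution $V'$ with nonzero entries satisfies

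$$\|V-V'\|_\infty\le\frac{\xi(1+\theta)}{\min_k|V_k'|}\|V-V'\|_\infty,$$

which proves uniqueness. The implicit function theorem gives smoothness on a neighborhood of $\{|s|\le d\}$.

*First derivatives.* Let dots denote derivatives along a line in $s$ with direction $\delta$. Put $\iota=Y(V-\mathbf 1)$. Then

$$\dot V=Z\dot\iota,\qquad\dot\iota=\overline{\delta/V-s\dot V/V^2}.\tag{13}$$

Let $D=\operatorname{diag}(d)$ and $A=(1+\theta)^2RD$. The matrix $A$ is nonnegative, with row sums at most $\theta$. The matrix $\tilde R=\sum_{j\ge0}A^jR$ is symmetric. From (13),

$$|\dot V|\le(1+\theta)R|\delta|+A|\dot V|,\qquad\text{so}\qquad|\dot V|\le(1+\theta)\tilde R|\delta|.$$

Since $A\tilde R=\tilde R-R$, we also have

$$|\dot V-Z\bar\delta|\le\theta R|\delta|+A|\dot V|\le\big((1+\theta)\tilde R-R\big)|\delta|.$$

Now $\dot v=2\operatorname{Re}(\bar V\dot V)$ and $|V_k-1|\le\theta/(1+\theta)$. Hence

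$$|\dot v-2\operatorname{Re}(Z\bar\delta)|\le2M|\delta|,\qquad M:=(1+2\theta)\tilde R-R.$$

We have $M=\big((1+2\theta)\sum_jA^j-I\big)R$. The first factor is nonnegative, with row sums at most $(1+2\theta)/(1-\theta)-1=\eta$. This proves (10). Summing against $\lambda$ and using symmetry gives (11).

*Second derivatives.* Differentiating $s=V\bar\iota$ twice gives

$$\ddot V\,\bar\iota+V\,\overline{\ddot\iota}=-2\dot V\,\overline{\dot\iota}.$$

Thus $\ddot V$ equals the first-order voltage response to the injection direction $-2\dot V\overline{\dot\iota}$. It follows that

$$\lambda^T\ddot v=2\sum_i\lambda_i|\dot V_i|^2-2\langle\mu,\dot V\,\overline{\dot\iota}\rangle.$$

Put $y=|\dot\iota|$ and $\|y\|_R^2=y^TRy$. We have $|\dot V|\le Ry$, and (11) gives $\|\mu\|_\infty\le(1+\eta)\|m\|_\infty$. Therefore

$$\lambda^T\ddot v\ge-2(1+\eta)\|m\|_\infty\|y\|_R^2.\tag{14}$$

By (13), $y\le(1+\theta)|\delta|+(1+\theta)^2DRy$. The norm $\|\cdot\|_R$ is monotone on nonnegative vectors. The symmetric matrix $R^{1/2}DR^{1/2}$ is similar to $RD$, so its norm is at most $\xi$, and $\|DRy\|_R\le\xi\|y\|_R$. Hence

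$$\|y\|_R\le(1+\theta)\sqrt\beta\,\|\delta\|_\alpha+\theta\|y\|_R.$$

Substitution in (14) proves (12), because $\chi=(1+\eta)(1+\theta)^2/(1-\theta)^2$. ∎

The next lemma is the maximum principle. It allows small constraint violations, which Theorem 2 will need. Put

$$\kappa=\frac{\sigma w_{\min}}{\sum_e|z_e|^{-1}}.$$

**Lemma 3.** *Suppose that Assumptions 1, 2 and 4 hold. Let $u\in\mathcal U_t$ and $\lambda\ge0$, and evaluate $v$ and $\mu$ at $s=u-w_t$. Suppose that:*

- *$v_i\le\bar v+\kappa$ for all $i$, and $v_i\ge\bar v$ whenever $\lambda_i>0$;*
- *for some $A_p,A_q\ge0$, we have $\operatorname{Re}\mu_k\le A_p$ whenever $p_k>0$, and $\operatorname{Im}\mu_k\le A_q$ whenever $q_k>0$.*

*Then*

$$\|2R\lambda\|_\infty\le\max\Big\{\frac{A_p}{\sigma_p-\eta},\frac{A_q}{\sigma_q-\eta}\Big\}.$$

*Proof.* Let $m=2R\lambda$, $m_0=0$ and $m^*=\max_km_k$. We may assume $m^*>0$. Let $H$ be a connected component of $\{k:m_k=m^*\}$. We show that $H$ contains a resource that can be curtailed.

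By Lemma 1(a), the set $\{k:m_k<m^*\}$ is connected. Every line leaving $H$ ends in this set, so any two such lines lie on a common cycle. By Assumption 1, they all have the same direction $\zeta=z_e/|z_e|$.

The complement of $H$ is also connected, since every other component of $\{m=m^*\}$ is adjacent to $\{m<m^*\}$. Extend a spanning tree of this complement to the whole graph, one bus at a time. The last bus added lies in $H$, and its removal leaves the graph connected. Assumption 2(i) therefore gives

$$\Big\langle\zeta,\sum_{k\in H}w_{t,k}\Big\rangle\ge\sigma w_{\min}.\tag{15}$$

Let $e=\{j,l\}$ with $j\in H$ and $l\notin H$. Since $m_j$ is maximal and $m_l<m_j$, we have $2\lambda_j=(Bm)_j>0$. Hence $v_j\ge\bar v\ge v_l-\kappa$; this also holds if $l=0$. By (9),

$$\langle\zeta,S_{jl}\rangle\ge-\frac{\kappa}{2|z_e|}.$$

Sum the power balances (9) over $H$. The internal midpoint powers cancel, and each loss term has a nonnegative inner product with $\zeta$. Thus

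$$\Big\langle\zeta,\sum_{k\in H}s_k\Big\rangle\ge-\frac{\sigma w_{\min}}2.$$

Adding (15) shows that $\langle\zeta,\sum_{k\in H}u_k\rangle>0$. So some $k\in H$ has $p_k>0$ or $q_k>0$.

If $p_k>0$, then Lemma 1(b) and (11) give

$$A_p\ge\operatorname{Re}\mu_k\ge\sigma_pm_k-\eta m^*=(\sigma_p-\eta)m^*.$$

If $q_k>0$, the same argument gives $A_q\ge(\sigma_q-\eta)m^*$. ∎

## APPENDIX II: PROOF OF THEOREM 1

We omit the index $t$. By Assumption 2(ii), every $\omega\in N_{\mathcal U_t}(u)$ satisfies

$$\operatorname{Re}\omega_k\ge0\ \text{ if }p_k>0,\qquad\operatorname{Im}\omega_k\ge0\ \text{ if }q_k>0.\tag{16}$$

Note also that $J^T\lambda$ is the restriction of $\mu$ to $\mathcal G$.

(a) By Lemma 1(b),(c), the point $u=0$ is feasible. A global minimizer exists by compactness.

A local minimizer $u$ is a KKT point provided that no nonzero $\lambda\ge0$ satisfies both $\lambda^Tf(u)=0$ and $0\in J(u)^T\lambda+N_{\mathcal U_t}(u)$ [20, Theorem 2A.9]. If $\lambda\ge0$ satisfies these two conditions, (16) allows us to apply Lemma 3 with $A_p=A_q=0$. Hence $\lambda=0$, as required.

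At a KKT point, (3), (16) and Assumption 3 allow us to apply Lemma 3 with $A_p=G_p$ and $A_q=G_q$. Thus every multiplier lies in $\Lambda$.

(b) For $\lambda\in\Lambda$, inequality (12) gives

$$\nabla^2_{uu}L(u,\lambda)[\delta,\delta]\ge(1-\Gamma)\|\delta\|_\alpha^2\qquad(u\in\mathcal U).$$

Let $(u^*,\lambda^*)$ be any KKT pair. By (a), $\lambda^*\in\Lambda$, so strong convexity and (3) imply (6). Since $c(u)\ge L(u,\lambda^*)$ for feasible $u$, the point $u^*$ is the unique global minimizer. In particular, there is only one KKT point.

The function $\Psi$ is a maximum of functions with a common modulus of strong convexity, so it is strongly convex. Finally, $\Psi(u^*)=c(u^*)$ and $\Psi\ge L(\cdot,\lambda^*)$. Together with (6), this proves the last assertion. ∎

## APPENDIX III: PROOF OF THEOREM 2

Throughout, $\epsilon\le1$. The letter $K$ denotes constants that depend only on the network, $\bar v$ and the bounds in the assumptions; its value may change between occurrences. Define

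$$\hat\lambda_t(u)=\frac{[f_t(u)]_+}{\epsilon},\qquad F_t(u)=c_t(u)+\frac{\|[f_t(u)]_+\|^2}{2\epsilon},\qquad F_t^\circ=\min_{\mathcal U_t}F_t.$$

Then $\nabla F_t(u)=\nabla_uL_t(u,\hat\lambda_t(u))$, and

$$F_t(u)=\max_{\lambda\ge0}\Big(L_t(u,\lambda)-\frac\epsilon2\|\lambda\|^2\Big),\tag{17}$$

with the maximum attained at $\hat\lambda_t(u)$. Although $F_t$ need not be convex, it satisfies a global gradient inequality.

**Lemma 4.** *Under the hypotheses of Theorem 2, there are $\epsilon_0,\ell\in(0,1]$, independent of $t$ and $\epsilon$, such that*

$$\|g\|^2\ge\ell\,(F_t(u)-F_t^\circ)\tag{18}$$

*whenever $\epsilon\le\epsilon_0$, $u\in\mathcal U_t$ and $g\in\nabla F_t(u)+N_{\mathcal U_t}(u)$.*

*Proof.* Put $\lambda=\hat\lambda_t(u)$ and $u^+=[p]_++\mathrm i[q]_+$. If $\lambda_i>0$, Lemma 1(b),(c) gives

$$\bar v-1\le v_i-1\le2\sum_k\langle Z_{ik},u_k^+\rangle.$$

Since $|u^+|\le d$, inequality (10) implies

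$$\langle\nabla_sv_i,u^+\rangle\ge\bar v-1-2\eta\xi>0.$$

Multiply by $\lambda_i$, sum over $i$, and use (16). This gives

$$(\bar v-1-2\eta\xi)\|\lambda\|_1\le\langle\mu,u^+\rangle\le\langle g-\nabla c_t(u),u^+\rangle,$$

and therefore

$$\|\lambda\|_1\le K(1+\|g\|).\tag{19}$$

Let $g_0=\min\{1,(\sigma-\eta)(1-\Gamma)/(4\chi\beta)\}$. If $\|g\|\ge g_0$, then (19) yields

$$F_t(u)-F_t^\circ\le K+\frac\epsilon2\|\lambda\|^2\le K\|g\|^2.$$

Now suppose $\|g\|<g_0$. By (19), $v_i-\bar v\le\epsilon\lambda_i\le\kappa$ for all $i$, provided that $\epsilon_0$ is small enough. By (16), Lemma 3 applies with $A_p=G_p+g_0$ and $A_q=G_q+g_0$. Thus

$$2\chi\beta\|2R\lambda\|_\infty\le\Gamma+\frac{2\chi\beta g_0}{\sigma-\eta}\le\frac{1+\Gamma}2.$$

By (12), $L_t(\cdot,\lambda)$ is strongly convex on $\mathcal U$ with modulus $\ell_1=\frac12(1-\Gamma)\min_k\alpha_k$. Formula (17) then gives, for every $u'\in\mathcal U_t$,

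$$F_t(u')\ge F_t(u)+\langle g,u'-u\rangle+\frac{\ell_1}2\|u'-u\|^2\ge F_t(u)-\frac{\|g\|^2}{2\ell_1}.$$

The two cases prove (18). ∎

We now analyze the iterates. The map $v$ and its first two derivatives are bounded on $\{|s|\le d\}$. Hence, on $\mathcal U$, both $F_t$ and $\nabla F_t$ are $K/\epsilon$-Lipschitz, and

$$\|f_t-f_{t-1}\|\le K\Delta_t,\qquad|F_t-F_{t-1}|\le K\Delta_t/\epsilon.$$

Projecting a minimizer from one of the sets $\mathcal U_t,\mathcal U_{t-1}$ onto the other gives $|F_t^\circ-F_{t-1}^\circ|\le K\Delta_t/\epsilon$. Also, $\Delta_t\le K$.

Let $a=\tau/\nu$. Take $C$ large enough that $\epsilon\le\epsilon_0$, that $a\le\tau\epsilon$, and that $\nabla F_t$ is $1/a$-Lipschitz. Define

$$E_t=F_t(u_t)-F_t^\circ,\qquad b_t=\epsilon\|\lambda_t-\hat\lambda_t(u_t)\|.$$

*Primal step.* Fix $t\ge1$, and let $u'=\mathcal P_{\mathcal U_t}(u_{t-1})$ and $\delta=u_t-u'$. Then $\|u'-u_{t-1}\|\le\Delta_t$. We can write (4a) as

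$$u_t=\mathcal P_{\mathcal U_t}\big(u'-a(\nabla F_t(u')+\varsigma)\big),$$

where

$$\varsigma=\frac{u'-u_{t-1}}a+\nabla F_t(u_{t-1})-\nabla F_t(u')+J_t(u_{t-1})^T\big(\lambda_{t-1}-\hat\lambda_t(u_{t-1})\big).$$

The preceding bounds give

$$\|\varsigma\|\le K(\Delta_t/a+b_{t-1}/\epsilon),\qquad F_t(u')-F_t^\circ\le E_{t-1}+K\Delta_t/a.\tag{20}$$

The vector $-\nabla F_t(u')-\varsigma-\delta/a$ belongs to $N_{\mathcal U_t}(u_t)$. Testing it against $u'-u_t$ and using the Lipschitz bound on $\nabla F_t$, we obtain

$$F_t(u_t)\le F_t(u')-\frac{\|\delta\|^2}{2a}+\|\varsigma\|\|\delta\|\le F_t(u')-\frac{\|\delta\|^2}{4a}+a\|\varsigma\|^2.$$

Adding $\nabla F_t(u_t)$ to the same normal vector gives an admissible $g$ in Lemma 4, with $\|g\|\le2\|\delta\|/a+\|\varsigma\|$. Hence

$$\frac{a\ell}{64}E_t\le\frac{\|\delta\|^2}{8a}+\frac a{32}\|\varsigma\|^2.$$

Add the last two inequalities, and use (20) and $\Delta_t^2\le K\Delta_t$:

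$$\Big(1+\frac{a\ell}{64}\Big)E_t+\frac{\|\delta\|^2}{8a}\le E_{t-1}+\frac{Ka}{\epsilon^2}b_{t-1}^2+\frac{K\Delta_t}a.\tag{21}$$

*Dual step.* For every $u$,

$$\hat\lambda_t(u)=\big[(1-\tau)\hat\lambda_t(u)+\tau f_t(u)/\epsilon\big]_+.$$

Compare this identity at $u_{t-1}$ with (4b). Nonexpansiveness of $[\cdot]_+$ and the bounds on $f_t$ give

$$b_t\le(1-\tau)b_{t-1}+\tau e_y+K(\|\delta\|+\Delta_t).$$

By convexity of the square,

$$\frac{b_t^2}\epsilon\le(1-\tau)\frac{b_{t-1}^2}\epsilon+\frac{3\tau e_y^2}\epsilon+\frac K{\tau\epsilon}\big(\|\delta\|^2+\Delta_t^2\big).\tag{22}$$

*Combining the steps.* The constants $K$ in (21) and (22) do not depend on $C$. Since $a\le\tau\epsilon/C$, we can enlarge $C$ so that

$$\frac K{\tau\epsilon}\le\frac1{8a},\qquad\frac{Ka}{\epsilon^2}\le\frac\tau{2\epsilon}.$$

Put $W_t=(1+a\ell/64)E_t+b_t^2/\epsilon$. Adding (21) and (22) gives

$$\begin{aligned}W_t&\le E_{t-1}+\Big(1-\frac\tau2\Big)\frac{b_{t-1}^2}\epsilon+\frac{K\Delta_t}a+\frac{3\tau e_y^2}\epsilon\\&\le\Big(1-\frac{a\ell}{128}\Big)W_{t-1}+\frac{K\Delta_t}a+\frac{3\tau e_y^2}\epsilon,\end{aligned}$$

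where we used $a\le\tau\le1$ and $\ell\le1$. Moreover, $W_0\le K/\epsilon+2\epsilon\|\lambda_0\|^2$. If $C\ge128/\ell$, iteration yields

$$E_t\le K\Big[\rho^t\Big(\frac1\epsilon+\epsilon\|\lambda_0\|^2\Big)+\frac\nu\tau\sum_{k=1}^t\rho^{t-k}\Delta_k+\frac\nu\epsilon e_y^2\Big].\tag{23}$$

It remains to compare $u_t$ with the optimum of (1). We have $F_t^\circ\le c_t(u_t^*)$ and

$$\lambda_t^{*T}f_t(u_t)\le\epsilon\|\lambda_t^*\|^2+\frac{\|[f_t(u_t)]_+\|^2}{4\epsilon}.$$

Together with (6), these give

$$\frac{1-\Gamma}2\|u_t-u_t^*\|_\alpha^2+\frac{\|[f_t(u_t)]_+\|^2}{4\epsilon}\le E_t+\epsilon\|\lambda_t^*\|^2.$$

Finally, $\lambda_t^*\in\Lambda$ implies $\lambda_{t,i}^*\le\Pi/(2R_{ii})$. Substituting (23) and enlarging $C$ proves (8). ∎

## APPENDIX IV: PROOF OF THEOREM 3

We reduce from the NP-complete problem PARTITION [21]: given positive integers $a_1,\dots,a_N$, decide whether some choice of signs gives $\sum_k\pm a_k=0$.

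Fix a rational $\gamma\in(1,\Gamma_0)$, and let $h>0$ be a small rational number. The constants in $O(\cdot)$ below are polynomial in $\sum_ka_k$, and the estimates are uniform over all setpoints. Every smallness requirement on $h$ can therefore be met with polynomially many bits.

*Network.* Let $\zeta=(4+3\mathrm i)/5$. Join a hub to bus $0$ by a line of impedance $h^2\zeta$, and join $N$ leaves to the hub by lines of impedance $h\zeta$.

Leaf $k$ has load $1$ and a real setpoint $u_k\in[-2a_k,0]$. Write $y_k=u_k+a_k$ and $s_k=u_k-1$. The hub has no load and a real setpoint $p\in[0,2p^\circ]$, where $p^\circ=1+\sum_k(a_k+1)$. Set $\bar v=1+\frac85h^2$.

Assumptions 1 and 2 hold. Taking $d_k=2a_k+1$ at the leaves and $d=2p^\circ$ at the hub gives $\xi=O(h)$. Thus Assumption 4 and $\xi\le\xi_0$ hold for small $h$.

Each leaf consumes power, so its voltage is below that of the hub by (9). Only the hub constraint matters. The power sent from the hub toward bus $0$ is

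$$S=p+\sum_ks_k-h\zeta\sum_k\frac{s_k^2}{v_k},$$

and

$$v_{\rm hub}-1=2h^2\langle\zeta,S\rangle-h^4|S|^2/v_{\rm hub}.$$

All squared voltages are $1+O(h)$. Hence

$$\frac{5(v_{\rm hub}-\bar v)}{8h^2}=\phi+O(h^2),\qquad\phi:=p-p^\circ+\sum_ky_k-\frac{5h}4\sum_ks_k^2.\tag{24}$$

*Cost.* Define

$$c=\frac12(p-p^\circ)^2+\frac{\gamma-1}2\sum_k(a_k^2-y_k^2)-\frac{2\gamma}{5h}\phi+\frac12\|q\|^2.$$

The last term vanishes on the operating set. This cost is a separable quadratic with identity Hessian, since its second derivative in $y_k$ is $-(\gamma-1)+\gamma=1$.

Only the hub can have a positive setpoint. Assumption 3 therefore holds with $\alpha_k=1$, $G_p=2\gamma/(5h)+p^\circ$ and $G_q=0$. Since $\sigma_p=4/5$ and $\beta\le h+(N+1)h^2$, we obtain $\Gamma\le\gamma+O(h)\le\Gamma_0$ for small $h$.

*Optimal value.* For fixed $y$ and small $h$, the cost is strictly decreasing in $p$. The value of $p$ at which $\phi=0$ is $p^\circ-\sum_ky_k+O(h)$, which lies in $[1,2p^\circ-1]$. By (24), the largest feasible $p$ has $\phi=O(h^2)$. The minimum cost for fixed $y$ is thus $Q(y)+O(h)$, where

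$$Q(y)=\frac12\Big(\sum_ky_k\Big)^2+\frac{\gamma-1}2\sum_k(a_k^2-y_k^2),\qquad|y_k|\le a_k.$$

If a partition exists, then $\min Q=0$. Otherwise, put $\varpi=\sum_k(a_k-|y_k|)$. Rounding each $y_k$ to a nearest endpoint gives a nonzero integer sum, so $|\sum_ky_k|\ge1-\varpi$. Also, $\sum_k(a_k^2-y_k^2)\ge\varpi$. Considering the cases $\varpi\le1/2$ and $\varpi>1/2$ gives

$$\min Q\ge Q_0:=\min\Big\{\frac18,\frac{\gamma-1}4\Big\}.$$

Choose $h$ so that the $O(h)$ error is below $Q_0/8$. An approximation of the optimal value within $Q_0/4$ then decides PARTITION.

*A spurious local minimizer.* Take $N=2$ and $a_1=a_2=1$. Add the term $by_1$ to the cost, where $b=(\gamma-1)/8$. This does not change $\Gamma$.

Up to $O(h)$, the minimum cost for fixed $y$ is $b$ at $(1,-1)$ and $-b$ at $(-1,1)$. It is at least $4b$ when $y_1=0$, and at least $0$ when $y_1\ge0$. For small $h$, a minimizer over the feasible points with $y_1\ge0$ therefore has $y_1>0$. It is a local minimizer of the full problem, and it is not global. ∎
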